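# Minimax Estimation of Causal Effects with Rarely Misclassified Exposures: A Smoothness Threshold at d/3

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose an exposure is misclassified with probability at most $\varepsilon$, and $m$ of $n$ records are validated. The variance of the control variates estimator suggests that the average treatment effect can be estimated with error $n^{-1/2}+\sqrt{\varepsilon/m}$. We determine when this is true by finding the minimax rate jointly in $n$, $m$ and $\varepsilon$. We assume a binary exposure and outcome, $d$ covariates, and an error-free joint density that is $s$-Hölder and bounded away from zero. Records are validated independently with known probabilities, and the error mechanism is arbitrary and may be differential. Our bounds match up to constants for $s\ge d/4$ and up to logarithms for $s<d/4$. The suggested rate is attainable for all $n,m,\varepsilon$ if and only if $s\ge d/3$, although $d/4$ is the threshold for error-free data. Between these thresholds, it holds when errors are common or very rare, and fails polynomially at intermediate error rates. When the propensity score and outcome regressions have separate exponents $\alpha$ and $\beta$, and the covariate density is only bounded above and below, the threshold is $\alpha+\beta+\max(\alpha,\beta)=d$, with the case of equality left open.

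*Keywords:* Causal inference, Control variates, Measurement error, Minimax rate, Validation data

## 1 Introduction

Exposures derived from electronic health records are often correct for most patients and wrong for a few. In the HIV cohort studied by Barnatchez et al. (2024), chart review overturned 9.6% of the recorded exposures. Because review is costly, investigators usually validate only a subsample. They then need to know how much precision a given validation budget can deliver, and how this changes as the recorded exposure becomes more accurate.

Building on Yang and Ding (2020), Barnatchez et al. (2024) use the recorded exposure to form a control variate for a doubly robust estimator. Their method needs no model for the error mechanism, and Murali et al. (2026) extend it to several exposures. Efficient estimators for such data follow from Robins et al. (1994) and are developed by Kennedy (2020) and Barnatchez et al. (2025). Kallus and Mao (2025) and Hou et al. (2025) allow the validated fraction to vanish. These works give sufficient conditions for a first-order approximation to hold. As the exposure becomes more accurate, however, the first-order variance shrinks, and terms that were negligible may come to dominate.

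For error-free data, those terms are well understood. Smooth integral functionals of an $s$-Hölder density have minimax rate $n^{-1/2}+n^{-4s/(4s+d)}$, with an elbow at $d/4$ (Bickel and Ritov, 1988; Birgé and Massart, 1995; Kerkyacharian and Picard, 1996). For treatment effects, the elbow is at $\alpha+\beta=d/2$ (Robins et al., 2008, 2009; Liu et al., 2017). The quality of auxiliary information enters the minimax theory of Zhou (2026) for regression, and that of Black and Ye (2025) for distribution testing with verification queries. We know of no corresponding published result for a causal effect.

In this paper we find the minimax rate as a function of the misclassification probability, for binary outcomes, Hölder densities and independent validation. The rate is not the classical one evaluated at an effective sample size. It contains new exponents, and it moves the elbow from $d/4$ to $d/3$. The cause is that errors can cluster in small groups of similar patients without changing the distribution of the unvalidated data. We also construct estimators that attain the rate, up to logarithms when $s<d/4$.

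Section 2 describes the model. Section 3 presents the estimator and the main results, and Section 4 gives an example. Section 5 discusses limitations. All proofs are in Web Appendix A.

## 2 Problem Setting

### 2.1 Data and Notation

Let $(X_i,A_i,A_i^*,Y_i)$, $i=1,\dots,n$, be independent draws from a law $P$. The covariates $X$ lie in $[0,1]^d$ and have density $f$. The exposure $A$, its error-prone measurement $A^*$ and the outcome $Y$ are binary. We always observe $Z=(X,A^*,Y)$ and a validation indicator $S$, and we observe $A$ only when $S=1$.

Write
$$p_{ay}(x)=f(x)P(A=a,Y=y\mid X=x),\qquad e(x)=P(A^*\ne A\mid X=x).$$
Let $p$ be the vector of the four functions $p_{ay}$, and define $p^*$ likewise with $A^*$ in place of $A$. Put $\pi(x)=P(A=1\mid X=x)$ and $\mu_a(x)=E(Y\mid A=a,X=x)$.

For $s>0$, the Hölder norm $\|\cdot\|_{C^s}$ is the maximum of the sup norms of the derivatives of order at most $\ell=\lceil s\rceil-1$ and the $(s-\ell)$-Hölder constants of those of order $\ell$. Constants, including those in $\lesssim$ and $\asymp$, depend only on $d$, the smoothness exponents and a fixed $L\ge10$.

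### 2.2 Causal Estimand

The target is $\tau=E\{Y(1)-Y(0)\}$. Let $1\le m\le n$, $n\ge2$ and $0<\varepsilon\le\lambda\le1$.

**Assumption 1 (Identification).** $Y=Y(A)$, and $(Y(0),Y(1))$ is independent of $A$ given $X$.

**Assumption 2 (Smoothness and positivity).** $p_{ay}\ge1/L$ and $\|p_{ay}\|_{C^s}\le L$ for all $a,y$.

**Assumption 3 (Error probability).** $E\{e(X)\}\le\varepsilon$ and $\sup_xe(x)\le\lambda$.

**Assumption 4 (Independent validation).** Given the full data, the $S_i$ are independent Bernoulli$\{\kappa(Z_i)\}$ variables. The investigator chooses $\kappa$, subject to $nE\{\kappa(Z)\}\le m$ throughout the model.

Our main case is $\lambda=1$, in which only the overall error probability is restricted. Smaller values of $\lambda$ limit how strongly errors can cluster. Assumption 4 allows validation to depend on the outcome and the recorded exposure, as in Barnatchez et al. (2024).

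Under Assumptions 1 and 2,
$$\tau=\int\Phi\{p(x)\}\,dx,\qquad \Phi(p)=\Big(\sum_{a,y}p_{ay}\Big)\Big(\frac{p_{11}}{p_{10}+p_{11}}-\frac{p_{01}}{p_{00}+p_{01}}\Big).$$
We study the minimax risk
$$R=\inf_{\kappa,\hat\tau}\ \sup_P\ E|\hat\tau-\tau|,$$
where $P$ ranges over the laws satisfying Assumptions 1–3.

## 3 Methods

### 3.1 General Framework

Take $\kappa=\rho=m/n$. Let $U=\{A/\pi-(1-A)/(1-\pi)\}(Y-\mu_A)$, and let $U^*$ be its analogue built from $A^*$. With its coefficient set to one, the control variates estimator has influence function
$$\mu_1-\mu_0-\tau+U+(S/\rho-1)(U-U^*).$$
If $P(A^*=1\mid X)$ is bounded away from zero and one, then $|U-U^*|$ is at most a constant times $1(A\ne A^*)+e(X)$. The nominal standard error is therefore $O(n^{-1/2}+\sqrt{\varepsilon/m})$. Ignoring the errors altogether costs a bias of order $\varepsilon$, so the natural benchmark is
$$r_0=n^{-1/2}+\min\{\varepsilon,\sqrt{\varepsilon/m}\}.$$

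To see what this calculation leaves out, consider a quadratic term $\int p_{ay}^2$. Estimating it down to spatial scale $h$ uses pairs of nearby records. Pairs of validated errors contribute noise of order $\sqrt{\varepsilon\lambda}/(mh^{d/2})$. The finer scales can be discarded, at a cost of $h^{2s}$. Alternatively, exactly one of the two factors can be replaced there by $p_{ay}^*$, at a cost of $\varepsilon h^s$. We therefore define $h$ and $T$ by
$$T=\min(h^{2s},\varepsilon h^s)=\frac{\sqrt{\varepsilon\lambda}}{mh^{d/2}}.\tag{1}$$
Solving gives $T=\min(T_1,T_2)$, where
$$T_1=\Big(\frac{\varepsilon\lambda}{m^2}\Big)^{2s/(4s+d)},\qquad T_2=\varepsilon\Big(\frac{\lambda}{\varepsilon m^2}\Big)^{s/(2s+d)}.$$
If $\varepsilon m\ge1$, then $h\le1$ and $T\le\varepsilon$.

### 3.2 Obtaining the Components of the Estimator

Suppose that $\varepsilon m\ge1$ and $\kappa=\rho$. Let $I(a,y)\in\mathbb R^4$ be the unit vector indexed by $(a,y)$, and set
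$$W_i^*=I(A_i^*,Y_i),\qquad W_i=W_i^*+\frac{S_i}{\rho}\{I(A_i,Y_i)-W_i^*\}.$$
Form folds $j=0,1,2,3$, each of size $\lfloor n/4\rfloor$. Let $\hat P_j$ and $\hat P_j^*$ be the averages of $W_i\delta_{X_i}$ and $W_i^*\delta_{X_i}$ over fold $j$. These random measures have mean densities $p$ and $p^*$.

Let $\Pi_b$ be the $L^2$ projection onto piecewise polynomials of degree at most $\ell$ on the dyadic cubes of side $b$. It acts on measures through its kernel. Bandwidths in projections are rounded to powers of two, which affects only constants.

*Pilot.* Put $g_0=n^{-1/(2s+d)}$. For a bandwidth $g\ge g_0$ specified in Web Appendix A, let
$$\tilde p=\Pi_g\hat P_0+\operatorname{clip}\{(\Pi_{g_0}-\Pi_g)\hat P_0^*\}.$$
Here each coordinate is clipped at $\pm C_1g^s$, with $C_1$ large enough that clipping leaves $(\Pi_{g_0}-\Pi_g)p$ unchanged. Take $r=3$ if $s\ge d/4$ and $r=4$ otherwise. Let $\hat p$ be the $L^r$-nearest point to $\tilde p$ in a finite $1/n$-net of the functions satisfying the bounds of Assumption 2.

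*Corrections.* Following the classical approach to integral functionals, expand
$$\tau=\int\Phi(\hat p)+\sum_{k=1}^{r-1}\frac1{k!}\int D^k\Phi(\hat p)[p-\hat p]^k+O\Big(\int|p-\hat p|^r\Big).\tag{2}$$
The term of order $k$ is a finite sum of integrals $\int u_1\cdots u_k$. Each factor has the form $u_j=w_j(p-\hat p)_{ay}$, where $w_j$ is known and has bounded $C^s$ norm. Replacing $p$ by $p^*$, $\hat P_j$ or $\hat P_j^*$ defines $u_j^*$, $\hat u_j$ or $\hat u_j^*$.

We estimate a linear term by $\int d\hat u_1$. For a quadratic term, put
$$\nu_k=n^{-k}+\varepsilon\lambda^{k-1}m^{-k},\qquad h_0=(\nu_1/n)^{1/(4s+d)},\qquad b=\max(h,h_0),$$
and use
$$\int(\Pi_b\hat u_1)\,d\hat u_2+1(T_2<T_1)\int\{(\Pi_{h_0}-\Pi_b)\hat u_1\}\,d\hat u_2^*.\tag{3}$$
The second integral uses validated exposures in only one factor, so pairs of validated errors add no inflated noise to it. Cubic terms arise only when $s<d/4$ and are treated in Web Appendix A.

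### 3.3 Theoretical Results

**Theorem 1.** *Under Assumptions 1–4 with $s\ge d/4$, uniformly in $n,m,\varepsilon,\lambda$,*
$$R\asymp n^{-1/2}+\min\Big\{\varepsilon,\ \sqrt{\varepsilon/m}+\min(T_1,T_2)\Big\}.$$

**Theorem 2.** *Under Assumptions 1–4 with $s<d/4$ and $\lambda=1$, let*
$$r_1=n^{-4s/(4s+d)}+\min\Big\{\varepsilon,\ \sqrt{\varepsilon/m}+\min(T_1,T_2)+\Big(\frac{\varepsilon}{mn}\Big)^{2s/(4s+d)}\Big\}.$$
*Then $(\log n)^{-4}r_1\lesssim R\lesssim(\log n)^3r_1$, uniformly in $n,m,\varepsilon$.*

The upper bounds use constant validation probabilities. The lower bounds hold for every design in Assumption 4, even if $X$ is known to be uniform.

**Corollary 1.** *Under Assumptions 1–4, fix $t\in[0,1]$ and let $\lambda=\varepsilon^t$. Then $R\lesssim r_0$ uniformly in $n,m,\varepsilon$ if and only if $s\ge d/(3+t)$.*

The threshold is thus $d/3$ for an unrestricted error mechanism. It falls to the classical value $d/4$ when $e(x)\le\varepsilon$ everywhere. For $\lambda=1$, $n\ge m/\varepsilon$ and $d/4\le s<d/3$, the ratio $R/r_0$ diverges exactly when
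$$m^{2s/d-1}\ll\varepsilon\ll m^{1-4s/d}.$$

#### 3.3.1 Connections to Semiparametric Theory

To first order, $m$ validated records act like $m/\varepsilon$ error-free records. The term $T_1$ is instead the classical nonparametric rate at sample size $m/\sqrt{\varepsilon\lambda}$. These two effective sample sizes have the same order only if $\lambda\asymp\varepsilon$.

Our results do not contradict the limit theorem of Barnatchez et al. (2024), which concerns a fixed law and assumes asymptotically linear components. Their remainder bound is a product of nuisance errors, which has order $m^{-2s/(2s+d)}$ for standard fits to the validation sample. If $\varepsilon=m^{-b}$ with $0\le b<1$ and $n\ge m/\varepsilon$, that bound is $O(r_0)$ only when
$$s\ge\frac d2\cdot\frac{1+b}{1-b}.$$
Corollary 1 shows that a different estimator achieves $r_0$ for every $b$ once $s\ge d/3$, and that no estimator does so with less smoothness.

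The obstruction does not come from estimating the error-prone nuisance functions. In the construction that yields $T$, the law of $(X,A^*,Y)$ is fixed and known, and its three components are independent.

### 3.4 Unequal Smoothness and Rough Covariate Densities

The threshold does not rely on a common exponent or on a smooth covariate density.

**Assumption 2′.** $1/L\le f\le L$, $1/L\le\pi\le1-1/L$, $\|\pi\|_{C^\alpha}\le L$ and $\|\mu_a\|_{C^\beta}\le L$ for $a=0,1$, where $\alpha,\beta>0$.

**Theorem 3.** *Define $R$ under Assumptions 1, 2′, 3 and 4, with $\lambda=1$.*

1. *If $\alpha+\beta+\max(\alpha,\beta)>d$, then $R\asymp r_0$ uniformly in $n,m,\varepsilon$.*
2. *If $\alpha+\beta+\max(\alpha,\beta)<d$, then $R/(n^{-1/2}+\sqrt{\varepsilon/m})$ grows at least as a positive power of $m$ along some sequence $(n,m,\varepsilon)$.*

## 4 Numerical Example

Take $d=7$, $s=2$, $\lambda=1$, $n\ge m^2$ and $\varepsilon=m^{-b}$. Error-free data permit root-$n$ estimation in this model. Theorem 1 gives $R\asymp m^{-\theta}$ with the following exponents.

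| Range of $b$ | Exponent $\theta$ | Dominant term |
|---|---|---|
| $[0,\,1/7]$ | $(1+b)/2$ | $\sqrt{\varepsilon/m}$ |
| $[1/7,\,4/13]$ | $(8+4b)/15$ | $T_1$ |
| $[4/13,\,3/7]$ | $(4+9b)/11$ | $T_2$ |
| $[3/7,\,1]$ | $(1+b)/2$ | $\sqrt{\varepsilon/m}$ |

The risk always decreases as the exposure improves. The first-order calculation gives the correct order at first, then becomes too optimistic, and finally becomes correct again.

The additional term in Theorem 2 can also dominate. For $d=12$, $s=1$, $\varepsilon=m^{-1/2}$ and $n=m^3$, it gives the rate $m^{-9/16}$ up to logarithms.

## 5 Discussion

Leaving the error mechanism unrestricted has a cost that does not appear in the influence function. For binary outcomes and independent validation, we have quantified that cost and shown that it vanishes, at the level of rates, once $s\ge d/3$.

Several questions remain. Our estimators are tuned using the smoothness, $L$, $\varepsilon$ and $\lambda$, and we do not study adaptation or confidence intervals. The lower bounds use differential errors, so non-differential error may permit faster rates. They also do not cover designs that select records jointly or sequentially. Finally, the logarithmic gap in Theorem 2 and the boundary case of Theorem 3 are open.

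## References

Barnatchez, K., Nethery, R., Shepherd, B. E., Parmigiani, G. and Josey, K. P. (2024). Flexible and efficient estimation of causal effects with error-prone exposures: a control variates approach for measurement error. arXiv:2410.12590.

Barnatchez, K., Josey, K. P., Hejazi, N. S., Shepherd, B. E., Parmigiani, G. and Nethery, R. C. (2025). Efficient estimation of causal effects under two-phase sampling with error-prone outcome and treatment measurements. arXiv:2506.21777.

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* **50**.

Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Annals of Statistics* **23**.

Black, H. and Ye, C. (2025). Distribution testing in the presence of arbitrarily dominant noise with verification queries. arXiv:2509.17269.

Chan, S.-O., Diakonikolas, I., Valiant, G. and Valiant, P. (2014). Optimal algorithms for testing closeness of discrete distributions. *Proceedings of SODA*.

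Hou, J., Mukherjee, R. and Cai, T. (2025). Efficient and robust semi-supervised estimation of average treatment effect with partially annotated treatment and response. *Journal of Machine Learning Research* **26**.

Kallus, N. and Mao, X. (2025). On the role of surrogates in the efficient estimation of treatment effects with limited outcome data. *Journal of the Royal Statistical Society B* **87**.

Kennedy, E. H. (2020). Efficient nonparametric causal inference with missing exposure information. *International Journal of Biostatistics* **16**.

Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Annals of Statistics* **24**.

Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. Preprint.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* **113**.

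Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

Murali, N., Barnatchez, K., Hoppe, J. E., Wagner, B. D., Keller, K. P. and Josey, K. P. (2026). Causal inference with multiple misclassified exposures: a control variate-adjusted calibration weighting approach. arXiv:2606.23656.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Robins, J. M., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* **2**.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association* **89**.

Robins, J. M., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* **3**.

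Valiant, P. (2011). Testing symmetric properties of distributions. *SIAM Journal on Computing* **40**.

Yang, S. and Ding, P. (2020). Combining multiple observational data sources to estimate causal effects. *Journal of the American Statistical Association* **115**.

Zhou, Y. (2026). Black-box assisted regression: phase transitions and minimax optimality. arXiv:2606.25743.

## Web Appendix A: Proofs

### A.1 Upper Bounds in Theorems 1 and 2

Since $|\tau|\le1$, we may assume that $n$ exceeds any fixed constant. Until the last step, assume $\varepsilon m\ge1$ and put
$$r_*=\sqrt{\nu_1}+h_0^{2s}+T.$$

We use three standard facts about $\Pi_b$. Its kernel is $O(b^{-d})$ and vanishes unless both arguments lie in the same cube. It is bounded on $L^1$ and $L^\infty$, uniformly in $b$. Finally, $\|u-\Pi_bu\|_\infty\lesssim b^s\|u\|_{C^s}$.

We also have $\|p-p^*\|_1\lesssim\varepsilon$, $\|p^*\|_\infty\lesssim1$ and $E(|W|^k\mid X)\lesssim1+e(X)\rho^{1-k}$. The function $\omega=1/n+e/m$ satisfies $\int\omega^k\lesssim\nu_k$ for $1\le k\le3$.

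**Lemma 1.** *For $r\in\{3,4\}$ and $0<g\le1$, the pilot with bandwidth $\max(g,g_0)$ satisfies*
$$E\int|\hat p-p|^r\lesssim g_0^{rs}+\min\{g^{rs},\varepsilon g^{(r-1)s}\}+\frac{\varepsilon\lambda^{r/2-1}}{(mg^d)^{r/2}}+\frac{\varepsilon}{(mg^d)^{r-1}}.\tag{A1}$$

*Proof.* The bound at $g=g_0$ implies the bound for smaller $g$, so let $g\ge g_0$. Put $Q=\Pi_{g_0}-\Pi_g$. Clipping is 1-Lipschitz and fixes $Qp$, so
$$|\tilde p-p|\lesssim g_0^s+\min\{g^s,|Q(p-p^*)|\}+|\Pi_g(\hat P_0-p)|+|Q(\hat P_0^*-p^*)|.$$
Since $\|Q(p-p^*)\|_1\lesssim\varepsilon$, the second term gives the minimum in (A1). Applying Rosenthal's inequality at each $x$, and Jensen's inequality to cube averages of $\omega$, gives
$$E\int|\Pi_g(\hat P_0-p)|^r\lesssim g^{-dr/2}\nu_{r/2}+(ng^d)^{1-r}+\varepsilon(mg^d)^{1-r}.$$
The parts involving $n$ are $O(g_0^{rs})$, because $ng^d\ge g_0^{-2s}\ge1$. The same argument bounds the contribution of $Q(\hat P_0^*-p^*)$ by $O(g_0^{rs})$. Finally, $\|\hat p-p\|_r\le2\|\tilde p-p\|_r+1/n$. ∎

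**The remainder in (2).** Suppose $s\ge d/4$, so that $r=3$ and $g_0^{3s}\le n^{-1/2}$. Choose
$$g^d=\max\{(\varepsilon\lambda/m^2)^{1/3},\ (\varepsilon/m^3)^{1/4}\}.$$
The last two terms of (A1) are then at most $\sqrt{\varepsilon/m}$. If the first entry attains the maximum, then $g^{3s}\le T_1$ and $\varepsilon g^{2s}\le T_2$, because $s/d\ge2s/(4s+d)$ and $2s/(3d)\ge s/(2s+d)$. If the second entry does, then
$$\min(g^{3s},\varepsilon g^{2s})\le\varepsilon^{1/3}g^{8s/3}\le\varepsilon^{1/3}g^{2d/3}=\sqrt{\varepsilon/m}.$$

Suppose instead that $s<d/4$ and $\lambda=1$, so that $r=4$. Choose $g=\sqrt h$. By (1), the four terms of (A1) are at most $h_0^{2s}$, $T$, $T^2$ and $T^3/\sqrt\varepsilon\le T$. In both cases the expected remainder is $O(r_*)$.

**A variance bound.** Condition on fold 0. For any bounded function $\phi$,
$$\operatorname{Var}\int\phi\,d\hat u_j\lesssim\int\phi^2\omega,\qquad\operatorname{Var}\int\phi\,d\hat u_j^*\lesssim\frac1n\int\phi^2.$$
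Let $\hat v_j$ be $\hat u_j$ or $\hat u_j^*$, and let $\omega_j$ be $\omega$ or $1/n$ accordingly. Write each $\hat v_j$ as its bounded mean density plus an independent centered measure. Expanding, and applying the last display to one fold at a time, gives for every bounded kernel $K$
$$\operatorname{Var}\int K\,d\hat v_1\cdots d\hat v_k\lesssim\sum_{\emptyset\ne J\subseteq\{1,\dots,k\}}\int\Big(\int|K|\,dx_{J^c}\Big)^2\prod_{j\in J}\omega_j(x_j)\,dx_J.\tag{A2}$$

**Linear and quadratic terms.** The linear estimates are unbiased, with variance $O(\nu_1)$. By (A2), the variance of (3) is at most a constant times
$$\nu_1+\frac{\nu_2}{b^d}+\frac{\nu_1}{nh_0^d}\lesssim\nu_1+T^2+h_0^{4s}.$$
If $T_1\le T_2$, then $T=h^{2s}$, and the absolute bias is
$$\Big|\int(u_1-\Pi_bu_1)(u_2-\Pi_bu_2)\Big|\lesssim b^{2s}\le r_*.$$
If $T_2<T_1$, then $T=\varepsilon h^s$, and the mean of (3) is
$$\int(\Pi_{h_0}u_1)u_2-\int\{(\Pi_{h_0}-\Pi_b)u_1\}(u_2-u_2^*).$$
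The first integral is within $O(h_0^{2s})$ of $\int u_1u_2$. The second vanishes if $b=h_0$ and is $O(\varepsilon h^s)$ otherwise. Hence (3) has error $O(r_*)$.

**Cubic terms, for $s<d/4$ and $\lambda=1$.** Put $Q_1=\Pi_1$ and $Q_b=\Pi_b-\Pi_{2b}$ for dyadic $b<1$. Truncate each factor at scale $n^{-1/s}$. Up to an error $O(1/n)$, the integral $\int u_1u_2u_3$ is then a sum of $O(\log^3n)$ blocks
$$\int(Q_{b_1}u_1)(Q_{b_2}u_2)(Q_{b_3}u_3).$$
Relabel the factors of a block so that $b_1\le b_2\le b_3$. The block is $O\{(b_2^2b_3)^s\}$, and we estimate it by zero if $(b_2^2b_3)^s\le r_*$. For every remaining block,
$$\min\{b_2^2,(b_2b_3)^{3/2}\}\ge b_2^2b_3>r_*^{1/s}\ge h_0^2.\tag{A3}$$

For $k=1,2,3$, let estimator $k$ substitute $\hat u_j$ for the factors with $j\le k$ and $\hat u_j^*$ for the others. Its kernel is $O\{(b_2b_3)^{-d}\}$ and is supported where $|x_1-x_2|\lesssim b_2$ and $|x_1-x_3|\lesssim b_3$. We have $\|Q_{b_j}u_j\|_\infty\lesssim b_j^s$ and $\|Q_{b_j}(u_j-u_j^*)\|_1\lesssim\varepsilon$. These bounds, (A2) and Hölder's inequality give the following, up to constants.

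| $k$ | Bias | Variance |
|---|---|---|
| 1 | $\varepsilon b_2^s$ | $\nu_1+\nu_1/(nb_2^d)+\nu_1/\{n^2(b_2b_3)^d\}$ |
| 2 | $\varepsilon b_2^{2s}$ | $\nu_1+\nu_2/b_2^d+\nu_2/\{n(b_2b_3)^d\}$ |
| 3 | $0$ | $\nu_1+\nu_2/b_2^d+\nu_3/(b_2b_3)^d$ |

By (A3) and $h_0^d\ge n^{-2}$, the variance in the first row is $O(r_*^2)$. It dominates the parts of the other two variances that do not involve $\varepsilon$. Use the first of the following rules that applies.

- *If $T_1\le T_2$, take $k=3$.* Here $r_*\ge h^{2s}$, so (A3) gives $b_2>h$ and $b_2b_3>h^{4/3}$. Also $h^d\ge\varepsilon/m^2\ge m^{-3}$. Hence $\varepsilon/(m^2b_2^d)\le T^2$ and $\varepsilon/\{m^3(b_2b_3)^d\}\le T^2/(mh^{d/3})\le T^2$.
- *If $b_2\le h$, take $k=1$.* The bias is $O(\varepsilon h^s)=O(T)$.
- *If $mb_2^d\ge1$, take $k=3$.* The variance is $O(\nu_1+m\nu_2+m^2\nu_3)=O(\nu_1)$.
- *Otherwise, take $k=2$.* Here $h^d\ge h^{2s+d}\ge m^{-2}$, so the bias is $O(\varepsilon m^{-2s/d})=O(T)$. Since $b_3\ge b_2>h$, we have $\varepsilon/(m^2b_2^d)\le T^2$ and $mb_3^{d/2}\ge1$. By (A3),
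$$\frac{\varepsilon}{m^2n(b_2b_3)^d}\le\frac{\varepsilon}{mn(b_2^2b_3)^{d/2}}\le\frac{\nu_1}{nh_0^d}=h_0^{4s}.$$

Every block thus has error $O(r_*)$.

**Conclusion.** We have shown that $R\lesssim r_*$ in Theorem 1 and $R\lesssim r_*\log^3n$ in Theorem 2. In general $h_0^{2s}\asymp n^{-4s/(4s+d)}+\{\varepsilon/(mn)\}^{2s/(4s+d)}$. When $s\ge d/4$, the inequality $1/n\le\nu_1$ gives $h_0^{2s}\lesssim\sqrt{\nu_1}$.

It remains to obtain the cap at $\varepsilon$, which also covers $\varepsilon m<1$. For this, ignore the validated exposures. The pilot based on $\tilde p=\Pi_{g_0}\hat P_0^*$ has $E\int|\hat p-p|^r\lesssim g_0^{rs}+\varepsilon$. Set $h_0=n^{-2/(4s+d)}$, truncate quadratic terms at scale $h_0$, and discard cubic blocks with $b_2^2b_3\le h_0^2$. Use $\hat u_j^*$ in every factor.

The variance bounds above now hold with $\nu_k=n^{-k}$, and each retained term acquires a bias $O(\varepsilon)$. The risk is $O(n^{-1/2}+n^{-4s/(4s+d)}+\varepsilon)$, times $\log^3n$ if $s<d/4$. Choosing the estimator with the smaller bound proves both upper bounds. ∎

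### A.2 Lower Bounds in Theorems 1 and 2

Fix any admissible design $\kappa$. Notation introduced in this part is local to it.

**A family of laws.** Let $X$ be uniform. For $y=0,1$, take functions with $|u_y|\le1/4$ and $0\le\xi_y,\zeta_y\le1/2$. Given $X$, the probability of $(A,A^*,Y)$ is one sixth of the following weight.

| $(1,1,y)$ | $(1,0,y)$ | $(0,1,y)$ | $(0,0,y)$ |
|---|---|---|---|
| $1+u_y-\xi_y$ | $\xi_y$ | $\zeta_y$ | $2-u_y-\zeta_y$ |

Potential outcomes can be adjoined so that Assumption 1 holds. We have $p_{1y}=(1+u_y)/6$, $p_{0y}=(2-u_y)/6$ and $e=\sum_y(\xi_y+\zeta_y)/6$. The law of $Z$ depends only on $u_y^*=u_y-\xi_y+\zeta_y$. Writing $u_1=v+w$ and $u_0=v-w$ gives
$$\pi=\frac{1+v}3,\qquad\mu_1=\frac12+\frac w{2(1+v)},\qquad\mu_0=\frac12-\frac w{2(2-v)}.$$
Therefore
$$\tau=\int w\,\phi(v),\qquad\phi(v)=\frac3{2(1+v)(2-v)},\qquad\phi'(0)=-\frac38.\tag{A4}$$
The budget constraint at the law with all these functions zero implies $\sum_{a,y}\int\kappa(x,a,y)\,dx\le6m/n$. Below, $c$ is a sufficiently small constant, and $K$ is a sufficiently large constant chosen after $c$.

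**The benchmark.** We compare two pairs of laws with constant functions, setting all unmentioned functions to zero.

First compare $u_1=0$ with $u_1=cn^{-1/2}$. The chi-squared divergence of one record is $O(c^2/n)$.

Next let $\xi_1=\varepsilon/4+u_1$ and $\zeta_1=\varepsilon/4$, and compare $u_1=0$ with $u_1=c\min(\varepsilon,\sqrt{\varepsilon/m})$. The law of $Z$ does not change, so the divergence of one record is $O\{(m/n)u_1^2/\varepsilon\}=O(c^2/n)$.

In each pair, the effects differ by order $u_1$. Le Cam's two-point bound gives $R\gtrsim r_0$, under either Assumption 2 or Assumption 2′.

**A reduction for mixtures.** Given $h\le1$, take $\lfloor1/h\rfloor^d$ disjoint cubes of side $h$. At least half of them satisfy $\sum_{a,y}\int_Q\kappa\lesssim mh^d/n$. Call these cubes *active*.

Fix a nonzero smooth function $0\le B\le1$ supported inside $(0,1)^d$, and let $B_Q$ be its rescaling to a cube $Q$. On an active cube, set $(u_y,\xi_y,\zeta_y)_{y=0,1}=B_Q\theta_Q$. Elsewhere set these functions to zero. Under prior $i\in\{0,1\}$, the vectors $\theta_Q$ are independent and identically distributed, and $E_i$ denotes expectation over them.

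Draw a Poisson$(2n)$ number of records, so that different cubes are independent. In one cube, the observed records form a Poisson process with intensity $l(o;\theta)M(do)$, whose total mass does not depend on $\theta$. We absorb into $M$ the factor $2n/6$, the design probability and, for validated errors, the factor $B_Q$.

The function $l$ is then affine in $\theta$ with bounded coefficients. For a validated error it is a coordinate $\xi_y$ or $\zeta_y$ of $\theta$, and for any other record it lies in $[1/4,3]$. The measure $M$ has mass $O(nh^d)$, of which $O(mh^d)$ is on validated records. Writing $G=\prod_{i=1}^kl(o_i;\theta)$, the divergence between the two mixtures in the cube satisfies
$$\chi_Q^2\le\sum_{k\ge1}\frac1{k!}\int\frac{(E_1G-E_0G)^2}{E_0G}\,dM^{\otimes k}.\tag{A5}$$

Suppose that $n$ is large and that the following conditions hold.

- (a) $\sum_Q\chi_Q^2\le1/5$.
- (b) All laws drawn satisfy the smoothness and positivity conditions and $e\le\lambda$, and $E_i\int e\le\varepsilon/20$ for both priors.
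- (c) The prior means of $\tau$ differ by $\Delta$, and both prior standard deviations are at most $\Delta/20$.

Then every estimator has maximal risk $R'\gtrsim\Delta$. To see this, apply it to $n$ randomly selected records, when that many exist, and choose the nearer prior mean. By (b), (c), and the inequalities of Markov and Chebyshev, each error probability of this test is at most
$$\frac1{20}+\frac1{25}+P\{\text{Poisson}(2n)<n\}+\frac{4R'}\Delta.$$
By (a), the mixtures are within $1/4$ in total variation, so the two error probabilities sum to at least $3/4$.

**The term $T$.** We hide the signal behind cubes with many errors that cancel. Masking light elements by heavy ones is an idea from lower bounds for closeness testing (Valiant, 2011; Chan et al., 2014).

**Lemma 2.** *Work under Assumption 2′, or under Assumption 2 with $\alpha=\beta=s$. Let $h\le1$ satisfy $h^{\min(\alpha,\beta)}\le\lambda$, and put $D=\min\{h^{\alpha+\beta},\varepsilon h^{\max(\alpha,\beta)}\}$. If*
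$$K\sqrt{\varepsilon/m}\le D\le\sqrt{\varepsilon\lambda}/(mh^{d/2}),$$
*then $R\gtrsim D$.*

*Proof.* The hypotheses imply $mh^d\le1$ and $n\ge m\ge K^2$. Put
$$a_1=ch^\alpha,\qquad a_2=ch^\beta,\qquad a=a_1+a_2\le\lambda/4,\qquad q=\tfrac1{20}\min\{1,\varepsilon h^{-\min(\alpha,\beta)}\}.$$
Then $qa_1a_2=c^2D/20$. Under prior $i$, draw $\theta$ as follows.

- With probability $\varepsilon/(20\lambda)$, it is a *mask*: $u_y=0$ and $\xi_y=\zeta_y=\lambda/4$.
- With probability $q$, it is a *signal*. For a uniform random sign $\sigma$, set $v=\sigma a_1$, $w=(-1)^i\sigma a_2$, $\xi_y=(a+u_y)/2$ and $\zeta_y=(a-u_y)/2$.
- Otherwise, $\theta=0$.

The perturbations of $\pi$ and $\mu_a$ are smooth bumps of width $h$, with heights $O(ch^\alpha)$ and $O(ch^\beta)$ respectively. When $\alpha=\beta=s$, those of $p$ have height $O(ch^s)$. Also $e\le\lambda$ and $E_i\int e\le\varepsilon/120+qa/3\le\varepsilon/20$. This proves (b).

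By (A4), $\Delta\asymp qa_1a_2$. The prior variances of $\tau$ are $O(h^dqa_2^2)=O(\varepsilon/m)$. Hence (c) holds for large $K$.

All three types have $u_y^*=0$. The unvalidated records are therefore independent of $\theta$ and of the validated records, and we may discard them. The total intensity of the validated records is also free of $\theta$, so (A5) holds with $M$ restricted to them.

Consider $k$ validated records, of which $j$ are errors. Regard $G$ on the signal type as a polynomial in $(v,w)$. Then
$$|E_1G-E_0G|=\frac q2\Big|\int_{-a_1}^{a_1}\int_{-a_2}^{a_2}\partial_v\partial_wG\,dw\,dv\Big|.$$
This is zero for $k=1$. In general it is at most $C^kqa_1a_2\lambda^{(j-2)_+}$, because each undifferentiated error factor lies in $[0,a]$. The masks alone give
$$E_0G\ge4^{-k}\varepsilon\lambda^{j-1}/20.$$
Since $2(j-2)_+-(j-1)\ge-1$ for every $j\ge0$, the integrand in (A5) is at most $C^k(qa_1a_2)^2/(\varepsilon\lambda)$. Summing over $k\ge2$ and over cubes gives
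$$\sum_Q\chi_Q^2\lesssim h^{-d}(mh^d)^2\,\frac{c^4D^2}{\varepsilon\lambda}\le c^4.$$
This proves (a). ∎

We now show that $R\gtrsim\min(\varepsilon,T)$. This follows from $R\gtrsim r_0$ unless $\varepsilon m\ge1$ and $T\ge K\sqrt{\varepsilon/m}$. In that case, apply Lemma 2 with $h$ from (1), so that $D=T$.

The condition $h^s\le\lambda$ is immediate when $\lambda=1$. For general $\lambda$, (1) and $T\ge\sqrt{\varepsilon/m}$ give $mh^d\le\lambda$ and $\varepsilon mh^{2s}\ge1$. If $s\ge d/4$, it follows that
$$h^{4s}\le h^d\le\lambda\varepsilon h^{2s}\le\lambda^2h^{2s},$$
so again $h^s\le\lambda$. This completes the proof of Theorem 1.

**The error-free term, for $s<d/4$.** This bound is classical, and we include it for completeness. Let $\operatorname{clean}(t)$ be the vector $\theta$ with $u_1=t$ and all other coordinates zero. Take $h=n^{-2/(4s+d)}$ and $a=ch^s$, so that $nh^d\le1$. Let prior 0 be the point mass at $\operatorname{clean}(0)$, and let prior 1 be uniform on $\operatorname{clean}(\pm a)$.

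No errors occur, and $E_0G\ge4^{-k}$. The difference $E_1G-E_0G$ vanishes for $k=1$ and is at most $C^ka^2$ in absolute value. Thus $\sum_Q\chi_Q^2\lesssim n^2h^da^4=c^4$. By (A4), $\Delta\asymp a^2$, while the prior standard deviations are $O(ah^{d/2})=o(a^2)$. Hence $R\gtrsim n^{-4s/(4s+d)}$ for every $\varepsilon$ and $\lambda$. Bounded $n$ is covered by $R\gtrsim r_0$.

**The term involving $mn$, for $s<d/4$ and $\lambda=1$.** Here errors imitate true variation in the unvalidated data. We use moment matching, as in Lepski et al. (1999). Put
$$h^{4s+d}=\frac\varepsilon{mn},\qquad N=\lceil\log n\rceil,\qquad\delta=c\min(\varepsilon,h^{2s}),\qquad a^2=\delta/N^4.$$
We must show that $R\gtrsim a^2$. Since $R\gtrsim r_0$, we may assume that $h^{2s}\ge\sqrt{\varepsilon/m}$ and $a^2\ge Kn^{-1/2}$. Then $nh^d\le1$, and $n$ is large.

For a polynomial $F$ of degree at most $N$, the Markov brothers' inequality gives
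$$\big|\tfrac12F(a)+\tfrac12F(-a)-F(0)\big|\le2\delta\sup_{|t|\le1/2}|F(t)|.$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\eta$ on $[-1/2,1/2]$, of total variation at most $2\delta$, such that
$$\int F\,d\eta=\tfrac12F(a)+\tfrac12F(-a)-F(0)\quad\text{whenever }\deg F\le N.\tag{A6}$$
Its positive and negative parts $\eta_+$ and $\eta_-$ have equal mass, which is at most $\delta$.

Let $\operatorname{dirty}(t)$ have $u_0=u_1=0$, $\xi_0=\zeta_0=1/4$, $\xi_1=1/4-t/2$ and $\zeta_1=1/4+t/2$. Both $\operatorname{clean}(t)$ and $\operatorname{dirty}(t)$ have $(u_0^*,u_1^*)=(0,t)$. Define the priors as follows.

- Prior 1 gives mass $1/4$ to each of $\operatorname{clean}(\pm a)$ and mass $\eta_-(dt)/2$ to $\operatorname{dirty}(t)$.
- Prior 0 gives mass $1/2$ to $\operatorname{clean}(0)$ and mass $\eta_+(dt)/2$ to $\operatorname{dirty}(t)$.
- Both give a further mass $\varepsilon/20$ to the mask $\operatorname{dirty}(0)$, and put their remaining mass at zero.

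Condition (b) holds because $a\le\sqrt c\,h^s$ and $\delta\le c\varepsilon$. Condition (c) holds because $\Delta\asymp a^2$ and the prior standard deviations are $O(ah^{d/2})=O(n^{-1/2})$.

Write $G_c(t)$ and $G_d(t)$ for the values of $G$ at $\operatorname{clean}(t)$ and $\operatorname{dirty}(t)$. These are polynomials of degree at most $k$, and
$$2(E_1G-E_0G)=\tfrac12G_c(a)+\tfrac12G_c(-a)-G_c(0)-\int G_d\,d\eta.$$
By (A6), this vanishes when $k=1$. It also vanishes when $k\le N$ and no record is validated, since then $G_c=G_d$. In all cases its absolute value is at most $C^k\delta$, while $E_0G\ge4^{-k}\varepsilon/20$.

The configurations containing a validated record have $M^{\otimes k}$-measure at most $C^k(mh^d)(nh^d)^{k-1}$. Therefore (A5) gives
$$\sum_Q\chi_Q^2\lesssim\frac{\delta^2}\varepsilon\Big(mnh^d+n\sum_{k>N}\frac{C^k}{k!}\Big)\lesssim c^2.$$
The last step uses the definition of $h$ and the fact that $n\sum_{k>N}C^k/k!\to0$. Thus (a) holds, which completes the proof of Theorem 2. ∎

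### A.3 Proof of Corollary 1

Let $s\ge d/(3+t)$, so that Theorem 1 applies. It suffices to show that $T\le\sqrt{\varepsilon/m}$ when $\varepsilon m\ge1$. If this failed, (1) would give $h^d<\lambda/m$, $1/m<h^{4s}/\varepsilon$ and $1/m<\varepsilon h^{2s}$. Hence
$$h^d<\varepsilon^{t-1}h^{4s}\qquad\text{and}\qquad h^d<\varepsilon^{t+1}h^{2s}.$$
Taking the geometric mean with weights $(1+t)/2$ and $(1-t)/2$ yields $h^d<h^{(3+t)s}$. This is impossible, since $h\le1$.

If $d/4\le s<d/(3+t)$, let $m\to\infty$, define $\varepsilon$ by $m^{-2}=\varepsilon^{3-t+d/s}$, and take $n\ge m/\varepsilon$. Then $T_1=T_2=\varepsilon^2$, and
$$(R/r_0)^2\gtrsim\varepsilon^3m=\varepsilon^{(3+t-d/s)/2}\to\infty.$$
If $s<d/4$, take $m=n$ and use the error-free lower bound of A.2. ∎

### A.4 Proof of Theorem 3

Put $s_1=\min(\alpha,\beta)$, $s_2=\max(\alpha,\beta)$ and $\gamma=s_1+2s_2$.

**Part 2.** Suppose $\gamma<d$. Take $h=m^{-2/(\gamma+d)}$, $\varepsilon=h^{s_1}$ and $n\ge m/\varepsilon$. In Lemma 2,
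$$D=h^{s_1+s_2}=\frac{\sqrt\varepsilon}{mh^{d/2}},\qquad\frac D{\sqrt{\varepsilon/m}}=m^{(d-\gamma)/\{2(d+\gamma)\}}.$$
The lemma applies for large $m$ and proves the claim.

**Part 1.** The bound $R\gtrsim r_0$ was proved in A.2. For the upper bound, take $\kappa=\rho$. By symmetry, it suffices to estimate $\psi=E\{\mu_1(X)\}$. We use undersmoothed fits, in the spirit of Newey and Robins (2018), and a Taylor correction with independent folds, as in Koltchinskii and Li (2023).

Label the functions $1/\pi$ and $\mu_1$ as $\theta_1,\theta_2$, so that $\theta_j$ has exponent $s_j$. Put $z_0=f\pi$ and $z_j=z_0\theta_j$. Each of $z_0,z_1,z_2$ is a fixed linear combination of the entries of $p$. For any bounded $\vartheta_1,\vartheta_2$,
$$\Psi(\vartheta_1,\vartheta_2):=\int(z_1\vartheta_2+z_2\vartheta_1-z_0\vartheta_1\vartheta_2)=\psi-\int z_0(\vartheta_1-\theta_1)(\vartheta_2-\theta_2).\tag{A7}$$

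Let $\theta_{j,b}$ be the $L^2(z_0\,dx)$ projection of $\theta_j$ onto piecewise polynomials of degree less than $s_2$ on dyadic cubes of side $b$. Since $z_0$ is bounded above and below, $\|\theta_{j,b}-\theta_j\|_\infty\lesssim b^{s_j}$.

On a cube $Q$ with corner $x_Q$, the coefficients of this fit are rational functions of finitely many moments
$$b^{-d}\int_Q\{(x-x_Q)/b\}^kp(x)\,dx.$$
These moments lie in a fixed compact set on which the Gram matrix is positive definite. Multiplying by a smooth cutoff extends the coefficient map to a smooth, compactly supported function of the moments, without changing it on that set.

Take $h=m^{-1/\gamma}$ and $h_0=n^{-1/\gamma}\le h$, so that $h_0^{s_1+s_2}\le n^{-1/2}$. Let $\theta_j^*$ be the result of applying the extended map to the moments of $p^*$ at scale $h_0$. The map is bounded and Lipschitz, so $\theta_j^*$ is bounded and $\|\theta_j^*-\theta_{j,h_0}\|_1\lesssim\varepsilon$.

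*Approximation.* Suppose first that $\varepsilon\ge1/m$. If $\varepsilon\ge h^{s_1}$, choose $(\vartheta_1,\vartheta_2)=(\theta_{1,h},\theta_{2,h})$. By (A7),
$$|\Psi-\psi|\lesssim h^{s_1+s_2}\le\sqrt\varepsilon\,h^{\gamma/2}=\sqrt{\varepsilon/m}.$$

If $\varepsilon<h^{s_1}$, choose $(\theta_1^*,\theta_{2,h})$. Replacing $\theta_1^*$ by $\theta_{1,h_0}$ in (A7) costs $O(\varepsilon h^{s_2})$, which is $O(\sqrt{\varepsilon/m})$. By orthogonality, $\theta_{2,h}$ can then be replaced by $\theta_{2,h_0}$ without changing the integral. What remains is $O(h_0^{s_1+s_2})$. In both cases $|\Psi-\psi|\lesssim r_0$.

*Estimation.* We can write $\Psi=\int H\{M(x),x\}^\top p(x)\,dx$. Here $M(x)$ collects the moments of $p$ at scale $h$ and of $p^*$ at scale $h_0$, on the cubes containing $x$. The function $H$ and each of its derivatives in $M$ are uniformly bounded.

Put $\eta=1-d/\gamma>0$, and fix an integer $J\ge1$ with $\eta(J+1)\ge2$. Use folds $0,\dots,J+1$ of equal size. Each fold $j$ gives an unbiased estimate $\hat M_j(x)$ through $\hat P_j$ and $\hat P_j^*$. Since $nh_0^d\ge mh^d=m^\eta$, Rosenthal's inequality gives
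$$\sup_xE|\hat M_j(x)-M(x)|^k\le C_km^{-\eta k/2}\qquad(k\ge2).$$
Define
$$\hat H(x)=\sum_{k=0}^J\frac1{k!}D^kH(\hat M_0,x)[\hat M_1-\hat M_0,\dots,\hat M_k-\hat M_0],\qquad\hat\psi=\int\hat H^\top d\hat P_{J+1}.$$
Given fold 0, the mean of $\hat H(x)$ is the Taylor polynomial of $H$ about $\hat M_0(x)$, evaluated at $M(x)$. Hence
$$|E\hat\psi-\Psi|\lesssim m^{-\eta(J+1)/2}\le1/m\le r_0.$$
The expected variance of $\hat\psi$ given folds $0,\dots,J$ is at most a constant times $\int\omega E|\hat H|^2\lesssim\nu_1$.

It remains to bound the variance of $F=\int\hat H^\top p$. Let $F_i$ be obtained by setting the contribution of record $i$ to the moments equal to zero. As a function of $x$, that contribution is uniformly bounded and has $L^1$ norm $O\{(1+|W_i|)/n\}$. Along the segment that removes it, the gradient of $\hat H(x)$ is bounded by a fixed polynomial in the norms of the leave-one-out moments. This bound is independent of record $i$ and has bounded second moment. The Efron–Stein and Minkowski inequalities therefore give
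$$\operatorname{Var}F\le\sum_iE(F-F_i)^2\lesssim\frac{1+E|W|^2}n\lesssim\nu_1.$$
Thus $E|\hat\psi-\psi|\lesssim r_0$.

Finally, suppose that $\varepsilon<1/m$. Choose $(\theta_1^*,\theta_2^*)$, and use $\hat P_{J+1}^*$ in place of $\hat P_{J+1}$. Only moments of $p^*$ at scale $h_0$ now appear, so the same argument gives a Taylor bias and a variance that are both $O(1/n)$. By (A7) and $\|p-p^*\|_1\lesssim\varepsilon$, the approximation error is $O(h_0^{s_1+s_2}+\varepsilon)$. The risk is $O(n^{-1/2}+\varepsilon)=O(r_0)$. ∎
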